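\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\TE}{\mathcal E}
\newcommand{\X}{\mathcal X}
\newcommand{\GG}{\mathcal G}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{A sharp threshold for computing Nash equilibria\\ of non-convex multiplayer games}
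\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strongly the players of a non-convex game may interact before finding a global Nash equilibrium becomes intractable. There are $M$ players with strategies in $\R^d$. Each best response may depend, with any fixed Lipschitz constant, on a fixed number of unknown aggregates of the strategies. In addition, it may depend on the whole strategy profile with Euclidean Lipschitz constant $K/\sqrt M$. If $K\le\sqrt{1+1/d}$, a consensus-based zeroth-order algorithm finds an $\varepsilon$-equilibrium with $O(M)$ cost evaluations. It needs no contraction, monotonicity or uniqueness of the equilibrium. Strictly below this value, and under power-type growth of the costs, the work is also polynomial in $1/\varepsilon$. If $K>\sqrt{1+1/d}$, every randomized algorithm needs $e^{\Omega(M)}$ evaluations at constant accuracy, even with two linear aggregates and a unique equilibrium. In the absence of aggregates, which is the setting where Chenchene, Huang and Qiu required $K<1/16$, we locate the threshold between $\sqrt{1+1/d}$ and $\sqrt{1+1/(d-2)}$ for $d\ge3$.
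\end{abstract}
{\small{\bf Keywords:} Non-convex games, Nash equilibrium, consensus-based optimization, query complexity, Jung's theorem, condensing maps.}

\section{Introduction}

Models of markets, networks and multi-agent learning often involve many agents, each of whom controls only a few variables. When the costs are non-convex and available only through evaluations, a single agent can still afford a global search over its own variables. A search over the joint strategy space, however, takes exponential time in the number of agents. It is therefore natural to ask when an equilibrium can be found at a price comparable to that of solving the individual problems.

We consider $M$ players. Player $m\in[M]:=\{1,\dots,M\}$ chooses $x_m\in\R^d$ and pays $\TE_m(x_m;\bx_{-m})$, where $\bx_{-m}$ collects the strategies of the opponents. Our solution concept is the global Nash equilibrium (NE) \cite{Nash} in pure strategies.

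\begin{definition}
For $\varepsilon\ge0$, a profile $\bx=(x_1,\dots,x_M)$ is an $\varepsilon$-NE if
\begin{equation}
\TE_m(x_m;\bx_{-m})\le\inf_{u\in\R^d}\TE_m(u;\bx_{-m})+\varepsilon\quad\text{for all } m\in[M]\,.
\end{equation}
A $0$-NE is called a NE.
\end{definition}

Chenchene, Huang and Qiu \cite{CHQ} approached this problem through consensus-based optimization (CBO) \cite{PTTM,CCTT,FKR}. Each player holds particles $X^1,\dots,X^N\in\R^d$ and reacts to a profile $\bx$ through the consensus point
\begin{equation}\label{eq:consensus}
X_\alpha(\bx)_m:=\frac{\sum_{i=1}^N X^i\exp(-\alpha\TE_m(X^i;\bx_{-m}))}{\sum_{i=1}^N\exp(-\alpha\TE_m(X^i;\bx_{-m}))}\,,
\end{equation}
which approximates the best response $\bar x_m(\bx_{-m})$ when $\alpha$ is large. They proved that the mean-field limit of their particle dynamics approaches the NE, provided that each $\bar x_m$ is Lipschitz with constant $\bar c_1=K/\sqrt M$ for a small $K$. Their condition forces $K<1/16$, and they left open whether it can be weakened or removed. Huang and Warnett \cite{HW} later justified the mean-field limit, but did not address this condition.

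The best-response map is a contraction when $K<1$, so the difficulty starts at $K=1$. For general Lipschitz maps this is also where tractability ends. Finding an approximate fixed point takes exponentially many queries in the dimension \cite{HPV,Bab,Rub}, already for slightly expansive maps; see the discussion in \cite{Dia}, and see \cite{GK} for finite games with small influences. Positive results beyond contraction rely on other structure. Examples are Polyak--\L ojasiewicz conditions \cite{CE}, exact dependence on a known aggregate \cite{CKRW}, and expansion that vanishes with the residual \cite{Dia}. For scalar strategies, Ghosh \cite[Theorem 3.5]{Gho} recently proved that continuous best-response dynamics converges if all pairwise influences are at most $1/(M-2)$, just past the contraction bound $1/(M-1)$.

In this paper we find the exact limit of tractability, and show that it lies a constant factor beyond the contraction regime. Write
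\[
\|\bx\|^2:=\frac1M\sum_{m=1}^M|x_m|^2\,,\qquad \|\bx\|_\infty:=\max_{m\in[M]}|x_m|\,,\qquad T(\bx):=\big(\bar x_m(\bx_{-m})\big)_{m\in[M]}\,.
\]
We study games whose best responses satisfy
\begin{equation}\label{eq:coupling}
\|T(\bx)-T(\by)\|_\infty\le K\|\bx-\by\|+|a(\bx)-a(\by)|\,,
\end{equation}
where $a:\R^{Md}\to\R^k$ is $L$-Lipschitz with respect to $\|\cdot\|$, and $k,L$ are arbitrary constants. The aggregate $a$ may be nonlinear and is not known to the algorithm. For $L=0$, inequality \eqref{eq:coupling} is the hypothesis of \cite{CHQ}. The additional term allows strong interaction through a few quantities, such as prices in a Cournot market. Our main result is that, for $k\ge2$, $L\ge2$ and small fixed $\varepsilon$, the optimal number of cost evaluations for finding an $\varepsilon$-NE is
\begin{equation}\label{eq:main}
\Theta(M)\quad\text{if } K\le K_d\,,\qquad e^{\Theta(M)}\quad\text{if } K>K_d\,,\qquad\text{where } K_d:=\sqrt{1+\frac1d}\,.
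\end{equation}
The linear bound holds for all $k$ and $L$. For instance, it covers scalar games with pairwise influences up to $\sqrt2/M$. For $L=0$ we prove the exponential bound when $d\ge3$ and $K>K_{d-2}$, and for every $d$ when $K>2$. Thus the condition of \cite{CHQ} can be relaxed to $K\le K_d$, but no algorithm can dispense with it without exponential work. The exact constant for $L=0$ remains open; our two bounds on it differ by $O(d^{-2})$.

The constant $K_d$ comes from Jung's theorem \cite{Jung}. For $K<K_d$, the map $T$ may expand distances, but it shrinks every ball apart from a number of directions that does not grow with $M$. This is a finite form of the condensing property in Darbo's fixed point theorem \cite{Darbo}, and our algorithm can be read as a constructive version of that theorem. It builds iterated coverings, like those in the theory of exponential attractors \cite{EFNT}, from the consensus points it has observed. The lower bound hides a long path as in \cite{HPV} and encodes it by codewords as in \cite{Rub}; it is also related to the fixed-point-free maps of \cite{LS}. Its new ingredient is a map that stores exponentially many codewords and has Lipschitz constant arbitrarily close to $K_d$.

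Section \ref{sec2} states the assumptions, proves the condensing estimate (Lemma \ref{lem:key}), and analyzes the algorithm (Theorem \ref{thm:upper}). Section \ref{sec3} constructs the hard games (Theorem \ref{thm:lower}) and deduces \eqref{eq:main} (Corollary \ref{cor:threshold}). Two auxiliary proofs are given in the Appendix.

\section{Global convergence}\label{sec2}

Throughout the paper we fix $d\ge1$ and two continuous nondecreasing functions $\omega_-\le\omega_+$ on $[0,\infty)$ that vanish at $0$ and are positive elsewhere. We set $\X:=\{\bx:\|\bx\|_\infty\le1\}$. Inner products, balls and distances in $\R^{Md}$ refer to $\|\cdot\|$.

\paragraph{Assumptions.} We denote by $\GG_M(K,k,L)$ the class of games with continuous costs $\{\TE_m\}_{m\in[M]}$ such that:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Each function $\TE_m(\cdot\,;\bx_{-m})$ has a unique minimizer $\bar x_m(\bx_{-m})$, and $|\bar x_m(\bx_{-m})|\le1$.
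\item\label{A2} Inequality \eqref{eq:coupling} holds for all $\bx,\by$, with some $L$-Lipschitz map $a:\R^{Md}\to\R^k$.
\item\label{A3} For all $m$ and $\bx$, with $\bar x_m=\bar x_m(\bx_{-m})$,
\[
\omega_-(|x_m-\bar x_m|)\le\TE_m(x_m;\bx_{-m})-\TE_m(\bar x_m;\bx_{-m})\le\omega_+(|x_m-\bar x_m|)\,.
\]
\end{enumerate}
An algorithm knows $M,d,K,k,L$ and $\omega_\pm$. It learns about the game only through \emph{evaluations}, each of which returns $\TE_m(x_m;\bx_{-m})$ for one chosen pair $(m,\bx)$.

\begin{rmk}
A NE exists by Brouwer's theorem. There may be many, and the costs may have many local minima. After a rescaling of the strategies, the assumptions of \cite{CHQ} imply \ref{A1}--\ref{A3} with $L=0$, $K=\bar c_1\sqrt M$ and suitable $\omega_\pm$. As another example, suppose that each $\bar x_m$ is a $\Lambda$-Lipschitz function of $M^{-1}\sum_{j\ne m}x_j$. Then \ref{A2} holds with $k=d$, $L=\Lambda$ and $K=\Lambda/\sqrt M$.
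\end{rmk}

For $K<K_d$ we use the constants
\begin{equation}\label{eq:constants}
\gamma:=\frac19\Big(1-\frac K{K_d}\Big)\,,\qquad D:=1+K+L\,,\qquad q:=\lceil D^2/\gamma^2\rceil\,.
\end{equation}
The central estimate says that the best responses to the profiles in a ball cannot keep landing far from the convex hull of the earlier ones.

\begin{lem}\label{lem:key}
Let $T:\X\to\X$ satisfy \ref{A2} with $K<K_d$. There is an integer $p\ge2$, depending only on $d,K,k,L$, with the following property. Let $r>0$, and let $\bc,\bx^1,\dots,\bx^p,\by^1,\dots,\by^p\in\X$ satisfy $\|\bx^i-\bc\|\le r$ and $\|\by^i-T(\bx^i)\|_\infty\le\gamma r$ for all $i$. Then, for some $i\ge2$,
\begin{equation}\label{eq:key}
\dist\big(\by^i,\conv\{\by^1,\dots,\by^{i-1}\}\big)\le(1-4\gamma)r\,.
\end{equation}
\end{lem}

\begin{proof}
Fix $n=n(\gamma)$ so large that
\begin{equation}\label{eq:n}
(1-4\gamma)^2\sum_{i=2}^n\Big(1-\frac1i\Big)>n(1-5\gamma)^2\,.
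\end{equation}
Call a pair $i,j$ \emph{far} if $\|\bx^i-\bx^j\|>\sqrt2(1+\gamma)r$. For such a pair, $\langle\bx^i-\bc,\bx^j-\bc\rangle<-2\gamma r^2$. If $s\ge2$ indices are pairwise far, then summing over them gives
\[
0\le\Big\|\sum_i(\bx^i-\bc)\Big\|^2<sr^2-2\gamma s(s-1)r^2\,,
\]
so $s<1+1/(2\gamma)$. Moreover, the points $a(\bx^i)$ lie in a ball of radius $Lr$ in $\R^k$, which can be covered by at most $(1+4L/\gamma)^k$ sets of diameter at most $\gamma r$. By the pigeonhole principle and Ramsey's theorem, if $p$ is large enough in terms of $\gamma,k,L$, then there are $n$ indices whose aggregates lie in one such set and among which no pair is far. We discard the other indices and relabel these as $1,\dots,n$, keeping their order. It suffices to prove \eqref{eq:key} for this subsequence.

By \ref{A2}, for every $m$ the set $\{y^1_m,\dots,y^n_m\}\subset\R^d$ has diameter at most $(\sqrt2K(1+\gamma)+3\gamma)r$. Jung's theorem \cite{Jung} states that a subset of $\R^d$ of diameter $\Delta$ lies in a closed ball of radius $\Delta\sqrt{d/(2d+2)}=\Delta/(\sqrt2K_d)$. Hence there is $z_m\in\R^d$ with
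\[
|y^i_m-z_m|\le\big((1-9\gamma)(1+\gamma)+3\gamma\big)r\le(1-5\gamma)r\quad\text{for all } i\in[n]\,.
\]
Let $\bz=(z_1,\dots,z_M)$, and let $\bar\by^i$ be the mean of $\by^1,\dots,\by^i$. The update formula for the sample variance yields
\[
\sum_{i=2}^n\Big(1-\frac1i\Big)\|\by^i-\bar\by^{i-1}\|^2=\sum_{i=1}^n\|\by^i-\bar\by^n\|^2\le\sum_{i=1}^n\|\by^i-\bz\|^2\le n(1-5\gamma)^2r^2\,.
\]
By \eqref{eq:n}, some $i\ge2$ satisfies $\|\by^i-\bar\by^{i-1}\|\le(1-4\gamma)r$.
\end{proof}

We also need two known dimension-free facts: Maurey's approximate Carath\'eodory theorem \cite{Pis}, and a form of the no-dimension Helly theorem of \cite{ABMT}. Their short proofs are recalled in the Appendix.

\begin{lem}\label{lem:convex}
Let $\bz\in\X$ and $R>0$.
\begin{enumerate}[label=(\alph*)]
\item If a finite set $Y$ lies within distance $R$ of $\bz$, then every point of $\conv Y$ is within $R/\sqrt q$ of a \emph{$q$-average} of $Y$, that is, a mean of $q$ elements of $Y$ with repetitions allowed.
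\item Consider finitely many closed convex subsets of $\X$. Suppose that any $q$ or fewer of them have a common point within distance $R$ of $\bz$. Then some point of $\X$ is within $R/\sqrt q$ of each of the sets.
\end{enumerate}
\end{lem}

\subsection{Quantitative Laplace principle}

The algorithm sees the game only through the consensus points \eqref{eq:consensus}. The following is a finite-particle version of the estimates in \cite{FKR,CHQ}.

\begin{proposition}\label{prop:laplace}
Assume \ref{A1} and \ref{A3}, and let $\tau\in(0,1]$. Choose $r\in(0,1]$ with $\omega_+(r)\le\frac12\omega_-(\tau/2)$. Let $X^1,\dots,X^N$ be points of the unit ball of $\R^d$ that form an $r$-net of it, with $N\le(3/r)^d$. If $\alpha\ge2\log(4N/\tau)/\omega_-(\tau/2)$, then
\[
X_\alpha(\bx)\in\X\quad\text{and}\quad\|X_\alpha(\bx)-T(\bx)\|_\infty\le\tau\quad\text{for all }\bx\,.
\]
\end{proposition}

\begin{proof}
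Fix $m$ and $\bx$. Subtracting a constant, we may assume that $\min\TE_m(\cdot\,;\bx_{-m})=0$. Some particle is within $r$ of $\bar x_m$, so the denominator in \eqref{eq:consensus} is at least $e^{-\alpha\omega_-(\tau/2)/2}$. A particle farther than $\tau/2$ from $\bar x_m$ has weight at most $e^{-\alpha\omega_-(\tau/2)}$, and its distance from $\bar x_m$ is at most $2$. Thus
\[
|X_\alpha(\bx)_m-\bar x_m|\le\tau/2+2Ne^{-\alpha\omega_-(\tau/2)/2}\le\tau\,.
\]
Finally, $X_\alpha(\bx)\in\X$ by convexity.
\end{proof}

\subsection{Global convergence with linearly many evaluations}

Algorithm \ref{alg} grows a tree of balls. A node $v$ of depth $j$ has a center $\bc_v\in\X$, the radius $r_v=r_j:=2(1-\gamma)^j$, and a list $Y_v$ of consensus points computed at profiles in its ball. The centers of its children are the $q$-averages of $Y_v$. Whenever a few balls overlap, the algorithm evaluates $X_\alpha$ at one common point and updates their lists if necessary. By convention, the distance to the empty set is infinite.

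\begin{algorithm}[ht]
\caption{Tree of consensus points.}\label{alg}
\KwData{a depth $J$, the constants \eqref{eq:constants}, and $X_\alpha$ from Proposition \ref{prop:laplace} with $\tau=\gamma r_J$}
Create a root of depth $0$ with center $0$ and an empty list\;
\While{some nonempty set $S$ of at most $q+1$ nodes is unmarked}{
Mark $S$\;
\If{the closed balls of the nodes in $S$ have a common point in $\X$}{
Choose such a point $\bx_S$ and compute $\by_S=X_\alpha(\bx_S)$\;
\For{$v\in S$ with $\dist(\by_S,\conv Y_v)>(1-4\gamma)r_v$}{
Append $\by_S$ to $Y_v$\;
If $v$ has depth less than $J$, give it one child, with an empty list, centered at each new $q$-average of $Y_v$\;
}}}
\Return{the point $\by_S$ for which $\|\bx_S-\by_S\|$ is smallest}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $K\le K_d$, let $k$ and $L$ be arbitrary, and let $\varepsilon\in(0,1)$. There is a deterministic algorithm that finds an $\varepsilon$-NE of every game in $\GG_M(K,k,L)$ with at most $C_\varepsilon M$ evaluations and $C_\varepsilon M$ further operations on real numbers. The constant $C_\varepsilon$ does not depend on $M$.

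If $K<K_d$, and if $\omega_-(t)\ge c_-t^{\nu_-}$ and $\omega_+(t)\le c_+t^{\nu_+}$ on $[0,1]$ for some $c_\pm,\nu_\pm>0$, then $C_\varepsilon$ is bounded by a polynomial in $1/\varepsilon$.
\end{thm}

\begin{rmk}
Algorithm \ref{alg} keeps the consensus points of \cite{CHQ}, but replaces the stochastic dynamics by a different rule for choosing the profiles. The degree of the polynomial depends on $d,K,k,L,\nu_\pm$ and is very large. The theorem is a statement about complexity, and we make no claim of practical efficiency.
\end{rmk}

\begin{proof}
Choose $\eta\in(0,1]$ with $\omega_+(\eta)\le\varepsilon$. By \ref{A3}, it suffices to find $\by$ with $\|\by-T(\by)\|_\infty\le\eta$.

\textbf{Case} $K<K_d$: We run Algorithm \ref{alg} with the least $J$ such that $5D^2r_J\le\eta$.

\emph{Step 1: The work.} Since $\tau\le\gamma r_v$ for every node, Lemma \ref{lem:key} shows that each list has fewer than $p$ entries. Lists only grow, so a node receives at most $p^q$ children during the whole run. The tree thus has at most $2p^{qJ}$ nodes, and the loop stops after at most $(2p^{qJ})^{q+1}$ rounds. As $J\le1+\gamma^{-1}\log(10D^2/\eta)$, this number is polynomial in $1/\eta$ and independent of $M$.

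Each round uses at most $MN$ evaluations. If the balls of $S$ have a common point, then its projection onto the convex hull of their centers is also a common point, and it lies in $\X$. Hence $\bx_S$ can be found by minimizing $\max_{v\in S}(\|\bx-\bc_v\|^2-r_v^2)$ over that hull. This problem and the distance computations are convex quadratic programs of bounded size. Their data are inner products, which cost $O(M)$ operations each, and they can be solved by enumerating active sets. Under the power-type bounds, $1/\eta$, $1/\tau$ and $N$ can all be taken polynomial in $1/\varepsilon$. This proves the bounds on the work.

\emph{Step 2: A set-valued model of $T$.} Consider the final tree. By \ref{A2}, whenever $\by_S$ was computed and $v\in S$,
\begin{equation}\label{eq:near}
\|\by_S-T(\bc_v)\|\le\tau+(K+L)r_v\le Dr_v\,.
\end{equation}
In particular, $Y_v$ lies within $Dr_v$ of $T(\bc_v)$. The update rule also guarantees that
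\begin{equation}\label{eq:inC}
\by_S\in C_v:=\{\by\in\X:\dist(\by,\conv Y_v)\le(1-4\gamma)r_v\}\quad\text{for all } v\in S\,.
\end{equation}
For $\bx\in\X$, let $V(\bx)$ be the set of nodes with $\|\bx-\bc_v\|<r_v$. It always contains the root. Define
\[
\Gamma(\bx):=\{\by\in\X:\dist(\by,\conv Y_v)\le(1-3\gamma)r_v\ \text{ for all } v\in V(\bx)\}\,.
\]
This set is convex and compact. The graph of $\Gamma$ is closed, because $V(\bx)\subset V(\bx')$ for all $\bx'$ near $\bx$.

We claim that $\Gamma(\bx)$ is nonempty. Let $u\in V(\bx)$ have the smallest radius. For any $S\subset V(\bx)$ with $|S|\le q$, the balls of $S\cup\{u\}$ all contain $\bx$, so $\by_{S\cup\{u\}}$ was computed. By \eqref{eq:near} and \eqref{eq:inC}, this point lies in $\bigcap_{v\in S}C_v$ and within $Dr_u$ of $T(\bc_u)$. Lemma \ref{lem:convex}(b) gives $\by\in\X$ with
\[
\dist(\by,C_v)\le Dr_u/\sqrt q\le\gamma r_v\quad\text{for all } v\in V(\bx)\,.
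\]
Thus $\by\in\Gamma(\bx)$. By Kakutani's fixed point theorem, there is $\bx^\circ\in\X$ with $\bx^\circ\in\Gamma(\bx^\circ)$. The algorithm does not need to compute this point.

\emph{Step 3: Descent to depth $J$.} Let $v\in V(\bx^\circ)$ have depth less than $J$. Then $\bx^\circ$ is within $(1-3\gamma)r_v$ of $\conv Y_v$. By \eqref{eq:near} and Lemma \ref{lem:convex}(a), it is within $(1-2\gamma)r_v$ of the center of a child of $v$. This child has radius $(1-\gamma)r_v$, so it also belongs to $V(\bx^\circ)$. Starting from the root, we reach a node $v\in V(\bx^\circ)$ of depth $J$. For $S=\{v\}$ we obtain
\begin{align*}
\|\bx_S-\by_S\|&\le\|\bx_S-\bx^\circ\|+\|\bx^\circ-T(\bc_v)\|+\|T(\bc_v)-\by_S\|\\
&\le2r_J+(1+D)r_J+Dr_J\le5Dr_J\,.
\end{align*}
The pair $(\bx,\by)$ selected in the last line of the algorithm obeys the same bound. Therefore
\begin{equation}\label{eq:output}
\|\by-T(\by)\|_\infty\le\tau+(K+L)\|\bx-\by\|\le5D^2r_J\le\eta\,.
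\end{equation}

\textbf{Case} $K=K_d$: The argument above uses only that $T:\X\to\X$ satisfies \ref{A2} and that $X_\alpha:\X\to\X$ approximates it within $\tau$. We apply it, with accuracy $\eta/2$, to $(1-\eta/2)T$ and $(1-\eta/2)X_\alpha$. Here the constant in \ref{A2} is $(1-\eta/2)K_d<K_d$. Since $\|T(\by)\|_\infty\le1$, the output again satisfies $\|\by-T(\by)\|_\infty\le\eta$.
\end{proof}

\section{Sharpness of the threshold}\label{sec3}

We now show that the range of $K$ in Theorem \ref{thm:upper} cannot be enlarged by any method.

\begin{thm}\label{thm:lower}
Assume one of the following:
\[
\text{(i) } K>K_d,\ k\ge2,\ L\ge2;\qquad\text{(ii) } d\ge3,\ K>K_{d-2},\ L=0;\qquad\text{(iii) } K>2,\ L=0.
\]
Then there are $c,\eta_0>0$, depending only on $d$ and $K$, such that the following holds for all large $M$. For every randomized algorithm that makes at most $e^{cM}$ evaluations, there is a game in $\GG_M(K,k,L)$ with a unique NE $\bx^*$ on which the output $\bx$ satisfies
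\begin{equation}\label{eq:fail}
\|\bx-T(\bx)\|>\eta_0
\end{equation}
with probability at least $1-e^{-cM}$. Such an output is not an $\varepsilon$-NE for any $\varepsilon<\omega_-(\eta_0)$, and it satisfies $\|\bx-\bx^*\|>\eta_0/(1+K+L)$.
\end{thm}

\begin{rmk}
The hard games have costs $\omega_-(|x_m-\bar x_m(\bx_{-m})|)$, and the bound persists if each evaluation reveals the exact best response of the player concerned. For $\omega_-(t)=\min\{t^2,1\}$, the games in cases (ii) and (iii) satisfy all four standing assumptions of \cite{CHQ}, with $\bar c_1=K/\sqrt M$ and all other constants independent of $M$. For the particle method of \cite{CHQ} to solve all these games, the number of particles times the number of time steps must therefore be exponential in $M$, whatever its other parameters are.
\end{rmk}

In our construction, a profile encodes a \emph{clock} $z\in\C$ and a high-dimensional \emph{register} $y$. By default the clock is pushed towards the origin, where the register is reset to the first word of a random sequence. This default is modified along a track on which the register holds a word that matches the phase of the clock. The only equilibrium lies at the end of the track, after exponentially many turns.

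\subsection{A memory with nearly optimal Lipschitz constant}

Let $n=d-2$ in case (ii), and $n=d$ otherwise. Let $v_0,\dots,v_n\in\R^n$ be the unit vertices of a regular simplex centered at the origin. Then $v_j\cdot v_l=-1/n$ for $j\ne l$, and so
\begin{equation}\label{eq:simplex}
\Big|\sum_jA_jv_j\Big|^2=\Big(1+\frac1n\Big)\sum_jA_j^2-\frac1n\Big(\sum_jA_j\Big)^2\le K_n^2\sum_jA_j^2\quad\text{for all }A\in\R^{n+1}.
\end{equation}
For a parameter $\delta\in(0,1/10)$, to be fixed independently of $M$, set
\[
\kappa:=\frac{K_n\sqrt{1+n\delta}}{1-3\delta}\,,\qquad B:=\lceil16/\delta^2\rceil\,,\qquad P:=B+1\,.
\]
Let $I$ be a set of size $B\lfloor M/(4B)\rfloor$, divided into $B$ blocks of equal size. We equip $H:=(\R^n)^I$ with the inner product $\langle y,y'\rangle=|I|^{-1}\sum_iy_i\cdot y_i'$, the associated norm $\|\cdot\|$, and the norm $\|y\|_\infty=\max_i|y_i|$.

Given $Q\ge2$, we draw words $e_0,\dots,e_Q\in\{v_0,\dots,v_n\}^I$ as follows. The word $e_0=e_1$ is uniform. For $t\ge2$, the word $e_t$ is obtained from $e_{t-1}$ by redrawing block number $t\bmod B$ uniformly and independently. Then
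\begin{equation}\label{eq:step}
\|e_t\|=1\,,\qquad\|e_t-e_{t-1}\|\le2/\sqrt B\le\delta/2\,.
\end{equation}
For $t\ge P$, the word $e_t$ is uniform and independent of $(e_0,\dots,e_{t-P})$. For a fixed $y$ with $\|y\|\le1$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\PP(\langle y,e_t\rangle>\delta)\le\beta:=e^{-\delta^2|I|/2}\,.
\end{equation}
We call the sequence \emph{good} if $|\langle e_t,e_{t'}\rangle|\le\delta$ whenever $|t-t'|\ge P$. It is good with probability at least $1-(Q+1)^2\beta$.

Let $h(u):=\min\{1,\max\{0,u\}\}$. For each residue $b$ modulo $P$, define $\Phi^b:H\to H$ by
\begin{equation}\label{eq:memory}
\Phi^b(y)_i:=\sum_{j=0}^nA^b_{ij}(y)\,v_j\,,\qquad
A^b_{ij}(y):=\max_{\substack{t\equiv b\ (\mathrm{mod}\ P)\\ (e_t)_i=v_j}}h\Big(\frac{\langle y,e_t\rangle-2\delta}{1-3\delta}\Big)\,,
\end{equation}
where an empty maximum is $0$.

\begin{lem}\label{lem:memory}
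For a good sequence, $\|\Phi^b(y)-\Phi^b(y')\|_\infty\le\kappa\|y-y'\|$ for all $y,y'\in H$. Moreover, if $t\equiv b$ and $\|y-e_t\|\le\delta$, then $t$ is the only index with these two properties, and $\Phi^b(y)=e_t$.
\end{lem}

\begin{proof}
Fix $i$, $y$ and $y'$. For every $j$ for which the maximum in \eqref{eq:memory} is not empty, one of its indices $t_j$ satisfies
\[
|A^b_{ij}(y)-A^b_{ij}(y')|\le\frac{|\langle y-y',e_{t_j}\rangle|}{1-3\delta}\,.
\]
There are at most $n+1$ such indices. They are distinct, because $(e_{t_j})_i=v_j$, and they are congruent modulo $P$. The Gram matrix of the words $e_{t_j}$ therefore has norm at most $1+n\delta$. Hence $\sum_j\langle y-y',e_{t_j}\rangle^2\le(1+n\delta)\|y-y'\|^2$, and \eqref{eq:simplex} gives the Lipschitz bound.

If $\|y-e_t\|\le\delta$, then $\langle y,e_t\rangle\ge1-\delta$, whereas $\langle y,e_{t'}\rangle\le2\delta$ for every other $t'\equiv t$. The remaining assertions follow.
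\end{proof}

\subsection{The clock and the game}

Let $e(s)$, $s\in[0,Q]$, be the piecewise linear interpolation of the words. For $z\in\C$ we write $r=|z|$, and we call $s\in\R$ a \emph{phase} of $z$ if $z=r\exp(2\pi\ii s/P)$. We define two maps on the convex set $\{(z,y)\in\C\times H:|z|\le3,\ \|y\|\le1\}$.

The first map updates the register. For $r\le1$ we put $\Phi(z,y):=e_0$. For $r\ge1$ we put
\begin{equation}\label{eq:Phi}
\Phi(z,y):=(1-h(r-1))\,e_0+h(r-1)\big[(t+1-s)\Phi^t(y)+(s-t)\Phi^{t+1}(y)\big]\,,
\end{equation}
where $s$ is any phase of $z$, $t=\lfloor s\rfloor$, and superscripts are read modulo $P$.

The second map drives the clock. For $r\ge1$ and $s\in\R$, let
\[
\mu(r,s):=1+h(Q-s)\big[\exp\big(-2\pi\ii\,h(s)h(3-r)\big)-1\big]\,.
\]
This function has three properties, all immediate from the formula:
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} If $\mu(r,s)\ne1$, then $0<s<Q$, $r<3$, and either $r>2$ or $s<1$.
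\item\label{P2} If $s\le Q-1$, then $|\mu(r,s)|=1$.
\item\label{P3} The only zero of $\mu$ is $(r,s)=(5/2,\,Q-1/2)$.
\end{enumerate}
The cutoff $\chi_s(y):=h(2-4\|y-e(s)\|/\delta)$ equals $1$ if $\|y-e(s)\|\le\delta/4$, and it vanishes if $\|y-e(s)\|\ge\delta/2$. We set
\begin{equation}\label{eq:G}
G(z,y):=\begin{cases}
-z\Big(1+\sum_s\chi_s(y)\,(\mu(r,s)-1)\Big)\,,& r\ge1\,,\\[4pt]
-(1-\chi_0(y))\,z-\chi_0(y)\exp\big(2\pi\ii\,r\,(s/P-h(s))\big)\,,& r\le1\,.
\end{cases}
\end{equation}
In the first line, the sum runs over the phases $s\in[0,Q]$ of $z$. In the second line, $s$ is the phase in $[0,P)$. The two expressions agree at $r=1$, by \ref{P1} and because $e(s)=e_0$ on $[0,1]$.

\begin{proposition}\label{prop:machine}
For a good sequence the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item There is $C=C(n,\delta)$ such that $|G|\le C$, $\|\Phi\|_\infty\le C$, and
\begin{align*}
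|G(z,y)-G(z',y')|&\le C|z-z'|+C\|y-y'\|\,,\\
\|\Phi(z,y)-\Phi(z',y')\|_\infty&\le C|z-z'|+\kappa\|y-y'\|\,.
\end{align*}
\item If $|G(z,y)|<1$, then $\|\Phi(z,y)\|\le1$. If in addition $\|\Phi(z,y)-y\|\le\delta/4$, then $\|y-e_Q\|\le\delta$.
\item The system $G(z,y)=0$, $\Phi(z,y)=y$ has at most one solution.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:step}, we have the implication
\begin{equation}\label{eq:active}
\chi_s(y)>0\quad\Longrightarrow\quad\|y-e_t\|\le\delta\ \text{ for all } t\in\{0,\dots,Q\}\text{ with }|t-s|\le1\,.
\end{equation}
Together with Lemma \ref{lem:memory}, it shows that at each point at most one term of the sum in \eqref{eq:G} is nonzero.

(a) The map $\Phi$ is a convex combination of $e_0$ and the $P$ maps $\Phi^b(y)$, with weights that are $O(P)$-Lipschitz in $z$. Since $\Phi^b(0)=0$, Lemma \ref{lem:memory} gives both bounds on $\Phi$. Each term of the sum in \eqref{eq:G}, extended by zero to $s\notin[0,Q]$, is bounded and Lipschitz in $(r,s,y)$ with constants depending only on $\delta$. When two nearby points are compared, at most two terms matter. For $r\le1$, the function $s/P-h(s)$ vanishes at both $s=0$ and $s=P$, so $r(s/P-h(s))$ is $O(P)$-Lipschitz in $z$. Thus $G$ is bounded and locally Lipschitz with a uniform constant on a convex set.

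(b) If $r\le1$, then $\Phi=e_0$. In this case $\|\Phi-y\|\le\delta/4$ forces $\chi_0(y)=1$ and $|G|=1$, so the two hypotheses cannot hold together. Now let $r>1$ and $|G|<1$. Then the sum in \eqref{eq:G} has a nonzero term, with a phase $s\in(0,Q)$. By \eqref{eq:active} and Lemma \ref{lem:memory}, the bracket in \eqref{eq:Phi} equals $e(s)$. By \ref{P1}, either $r>2$ or $e(s)=e_0$. In both cases $\Phi(z,y)=e(s)$, which has norm at most $1$. If also $\|\Phi-y\|\le\delta/4$, then $\chi_s(y)=1$ and $G=-z\mu(r,s)$. Now \ref{P2} gives $s>Q-1$, and hence $\|y-e_Q\|\le\delta$.

(c) For a solution, the proof of (b) gives $y=e(s)$ and $\mu(r,s)=0$. By \ref{P3}, this determines $z$ and $y$.
\end{proof}

We next distribute the clock and the register among the players. Label $M':=4|I|$ of the players by pairs $(i,g)\in I\times\{1,2,3,4\}$, and note that $M-M'<4B$. Identify $\R^n$ with the first $n$ coordinates of $\R^d$. If $d\ge2$, let $U_gz:=(0,\dots,0,\operatorname{Re}z,\operatorname{Im}z)$ for all $g$. If $d=1$, let $U_1z=U_2z:=\sqrt2\operatorname{Re}z$ and $U_3z=U_4z:=\sqrt2\operatorname{Im}z$. Define a real-linear map $E:\C\times H\to\R^{Md}$ by
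\[
E(z,w)_{(i,g)}:=U_gz+(-1)^gw_i\,,
\]
with zero entries for the remaining players. The cross terms cancel in the sum over $g$, so $\|E(z,w)\|^2=(M'/M)(|z|^2+\|w\|^2)$. Write the orthogonal projection of $\bx$ onto the range of $E$ as $E(z(\bx),w(\bx))$. Then
\begin{equation}\label{eq:coords}
|z(\bx)|^2+\|w(\bx)\|^2\le\frac M{M'}\|\bx\|^2\,,\qquad z(\bx)=\frac1{M'}\sum_{i,g}U_g^{\top}x_{(i,g)}\,.
\end{equation}
Let $\rho\in(0,1)$. Denote by $\hat z=\hat z(\bx)$ the projection of $z(\bx)$ onto the disc of radius $3$, and by $\hat y=\hat y(\bx)$ the projection of $w(\bx)/\rho$ onto the unit ball of $H$. We define
\begin{equation}\label{eq:F}
F(\bx):=E\big(\hat z+\rho^2G(\hat z,\hat y),\ \rho\,\Phi(\hat z,\hat y)\big)\,.
\end{equation}
This is not yet a best-response map, because $F_m$ depends weakly on $x_m$. The next proposition, proved in the Appendix, removes this dependence.

\begin{proposition}\label{prop:game}
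In each of the cases (i)--(iii), one can choose $\delta$ and $\rho$, depending only on $d$ and $K$, such that the following holds for all large $M$, uniformly in $Q$ and in the good sequence. We have $\|F\|_\infty\le5$, and each map $u\mapsto F_m(u,\bx_{-m})$ is $\frac12$-Lipschitz. Let $f_m(\bx_{-m})$ be its fixed point. Then the game
\begin{equation}\label{eq:game}
\TE_m(x_m;\bx_{-m}):=\omega_-\big(\big|x_m-\tfrac15f_m(5\bx_{-m})\big|\big)
\end{equation}
belongs to $\GG_M(K,k,L)$, and its best-response map satisfies
\begin{equation}\label{eq:compare}
\tfrac52\|\bx-T(\bx)\|\le\|5\bx-F(5\bx)\|\le10\|\bx-T(\bx)\|\,.
\end{equation}
\end{proposition}

\subsection{The exponential lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\delta$ and $\rho$ as in Proposition \ref{prop:game}, and set
\[
c:=\delta^2/40\,,\qquad\eta_0:=\rho^2\delta/80\,,\qquad R:=\lfloor e^{cM}\rfloor+1\,,\qquad Q:=RP+1\,.
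\]

\emph{Step 1: Approximate equilibria reveal the last word.} Let the sequence be good, and suppose that $\|\bx-F(\bx)\|\le10\eta_0$. Write $z=z(\bx)$ and $w=w(\bx)$. For large $M$, \eqref{eq:coords} applied to $\bx-F(\bx)$ gives
\[
|z-\hat z-\rho^2G(\hat z,\hat y)|\le\rho^2\delta/4\,,\qquad\|w-\rho\,\Phi(\hat z,\hat y)\|\le\rho^2\delta/4\,.
\]
If $|z|>3$, then $G(\hat z,\hat y)=-\hat z$ by \ref{P1}, and the first left-hand side is at least $3\rho^2$. This is impossible, so $z=\hat z$ and $|G|\le\delta/4<1$. By Proposition \ref{prop:machine}(b), $\Phi$ lies in the unit ball. Therefore $\|\hat y-\Phi\|\le\|w/\rho-\Phi\|\le\delta/4$, and the same proposition yields $\|\hat y-e_Q\|\le\delta$. In view of \eqref{eq:compare}, we have shown that
\begin{equation}\label{eq:reveal}
\|\bx-T(\bx)\|\le\eta_0\quad\Longrightarrow\quad\langle\hat y(5\bx),e_Q\rangle\ge1-\delta>\delta\,.
\end{equation}
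If $\bx=F(\bx)$, the same reasoning gives $G(\hat z,\hat y)=0$, $\Phi(\hat z,\hat y)=\hat y$ and $\bx=E(\hat z,\rho\hat y)$. By Proposition \ref{prop:machine}(c), \eqref{eq:compare} and Brouwer's theorem, the game \eqref{eq:game} has exactly one NE.

\emph{Step 2: Uncorrelated words do not affect an answer.} An evaluation of \eqref{eq:game} is determined by one value of $f_m$. We may thus assume that the algorithm makes exactly $R-1$ queries $(m,\bx_{-m})$, each answered by $f_m(\bx_{-m})$.

For an integer $0\le\ell<Q$, define $F^\ell$ like $F$, but keep only the indices $t\le\ell$ in \eqref{eq:memory} and only the phases $s\le\ell$ in the sum in \eqref{eq:G}. This map depends only on $e_0,\dots,e_\ell$. By \eqref{eq:memory} and \eqref{eq:active},
\begin{equation}\label{eq:local}
\langle\hat y(\bx),e_t\rangle\le2\delta\ \text{ for all } t>\ell\quad\Longrightarrow\quad F^\ell(\bx)=F(\bx)\,.
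\end{equation}
The \emph{$\ell$-answer} to a query is the limit of the iteration $u\leftarrow F^\ell_m(u,\bx_{-m})$ started at $u=0$, or $0$ if there is no limit. Suppose that the sequence is good and that $\langle\hat y(0,\bx_{-m}),e_t\rangle\le\delta$ for all $t>\ell$. For $|u|\le5$ and large $M$,
\[
\|\hat y(u,\bx_{-m})-\hat y(0,\bx_{-m})\|\le\frac{10}{\rho\sqrt M}\le\delta\,.
\]
By \eqref{eq:local} and $\|F\|_\infty\le5$, the iteration then coincides with that of $F_m$. So the $\ell$-answer is the true answer.

\emph{Step 3: Simulation.} Draw the words at random, and run the algorithm while giving the $jP$-answer to its $j$-th query. For $j<R$, let $y^j:=\hat y(0,\bx_{-m})$ be the register of the $j$-th query. Let $y^R:=\hat y(5\bx)$, where $\bx$ is the output. Each $y^j$ has norm at most $1$, and it is a function of $e_0,\dots,e_{(j-1)P}$ and of the internal randomness of the algorithm. It is therefore independent of each $e_t$ with $t>jP$.

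Consider the event that the sequence is good and that $\langle y^j,e_t\rangle\le\delta$ for all $j\le R$ and $t>jP$. For large $M$ we have $|I|\ge M/5$, so $\beta\le e^{-4cM}$. By \eqref{eq:hoeffding}, the event fails with probability at most
\[
(Q+1)^2\beta+R(Q+1)\beta\le2(Q+1)^2e^{-4cM}\le e^{-cM}\,.
\]
On this event, Step 2 shows that the simulation coincides with the run on the game \eqref{eq:game}. Moreover $\langle y^R,e_Q\rangle\le\delta$, so \eqref{eq:reveal} gives \eqref{eq:fail}. By averaging, there is a fixed good sequence for which \eqref{eq:fail} holds with probability at least $1-e^{-cM}$.

The last assertions follow from \ref{A3} and from $\|\bx-T(\bx)\|\le(1+K+L)\|\bx-\bx^*\|$.
\end{proof}

Let $\mathsf N_M(\varepsilon)$ be the least number of evaluations with which a randomized algorithm finds an $\varepsilon$-NE of each game in $\GG_M(K,k,L)$ with probability at least $1/2$.

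\begin{cor}\label{cor:threshold}
Fix $d\ge1$, $K\ge0$, $k\ge2$ and $L\ge2$. For every sufficiently small $\varepsilon>0$, as $M\to\infty$,
\[
\mathsf N_M(\varepsilon)=\begin{cases}\Theta(M)\,,&K\le\sqrt{1+1/d}\,,\\ e^{\Theta(M)}\,,&K>\sqrt{1+1/d}\,.\end{cases}
\]
\end{cor}

\begin{proof}
Given Theorems \ref{thm:upper} and \ref{thm:lower}, two elementary bounds remain. For the linear lower bound, fix a unit vector $u$ and give the players constant best responses $\pm u$ with independent uniform signs. An algorithm with at most $M-2$ evaluations leaves two players unexamined. For $\varepsilon<\omega_-(1)$, it then succeeds with probability at most $1/4$.

For the exponential upper bound, compute $X_\alpha$ on the $M$-fold product of an $r$-net of the unit ball, and return the point $X_\alpha(\bx)$ for which $\|\bx-X_\alpha(\bx)\|$ is smallest. Since a NE exists, this minimum is at most $(1+K+L)r+\tau$. By the first inequality in \eqref{eq:output}, the output is an $\varepsilon$-NE when $r$ and $\tau$ are small constants.
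\end{proof}

\section{Conclusion}

For games with the coupling \eqref{eq:coupling}, the cost of finding a global Nash equilibrium jumps from linear to exponential in the number of players at $K=\sqrt{1+1/d}$. Up to this value, a number of consensus points independent of $M$ suffices, even if the best-response map is expansive and there are many equilibria. Above it, the players can store exponentially many codewords, and an equilibrium can be hidden behind them. Two questions remain open. One is the exact threshold in the absence of aggregates, which lies in $[K_d,K_{d-2}]$ for $d\ge3$ and in $[K_d,2]$ for $d\le2$. The other is whether a method with practical constants can cover the whole tractable range.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
(a) A point $\by\in\conv Y$ is the expectation of a random element of $Y$, whose variance is at most $R^2$. The mean of $q$ independent copies has expected squared distance at most $R^2/q$ from $\by$.

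(b) Suppose that the conclusion fails. Put $A_0:=\X$ and $\by^0:=\bz$. For $i=0,\dots,q-1$, choose a set $C$ of the family with $\dist(\by^i,C)>R/\sqrt q$. Let $A_{i+1}:=A_i\cap C$, which is nonempty by hypothesis, and let $\by^{i+1}$ be the projection of $\bz$ onto $A_{i+1}$. Since $\by^{i+1}\in A_i$ and $\by^i$ is the projection of $\bz$ onto $A_i$,
\[
\|\by^{i+1}-\bz\|^2\ge\|\by^i-\bz\|^2+\|\by^{i+1}-\by^i\|^2>\|\by^i-\bz\|^2+R^2/q\,.
\]
Thus $\dist(\bz,A_q)>R$, which contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:game}]
Let $\zeta$ and $\xi$ be the two arguments of $E$ in \eqref{eq:F}, and let $C$ be the constant of Proposition \ref{prop:machine}(a). Since $|U_gz|\le\sqrt2|z|$, we have $\|F\|_\infty\le\sqrt2(3+C\rho^2)+C\rho\le5$ for small $\rho$.

Write $\Delta$ for the difference between the values of a quantity at two profiles $\bx$ and $\bx'$. Put $\theta:=(|\Delta z|^2+\|\Delta w\|^2)^{1/2}$, so that $\theta\le\sqrt{M/M'}\,\|\Delta\bx\|$ by \eqref{eq:coords}. Projections onto closed convex sets are nonexpansive, so Proposition \ref{prop:machine}(a) gives
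\[
|\Delta\zeta|\le|\Delta z|+2C\rho\,\theta\,,\qquad\|\Delta\xi\|_\infty\le\kappa\|\Delta w\|+C\rho\,\theta\,.
\]
In cases (i) and (iii), the triangle inequality yields
\[
\|\Delta F\|_\infty\le\sqrt2|\Delta z|+\kappa\|\Delta w\|+4C\rho\,\theta\le\big(\sqrt{2+\kappa^2}+4C\rho\big)\theta\,.
\]
We use the first of these bounds in case (i) and the second in case (iii). In case (ii), the clock and the register occupy orthogonal subspaces of $\R^d$, and $|U_gz|=|z|$. Since $\kappa\ge1$, we obtain
\[
\|\Delta F\|_\infty\le\big(|\Delta\zeta|^2+\|\Delta\xi\|_\infty^2\big)^{1/2}\le(\kappa+3C\rho)\,\theta\,.
\]
Recall that $\kappa\to K_n$ as $\delta\to0$, and note that $\sqrt{2+K_d^2}\le2$. We choose first $\delta$ and then $\rho$ small. This gives a constant $K'<K$ such that, for all large $M$,
\[
\|\Delta F\|_\infty\le K'\|\Delta\bx\|+\lambda|\Delta z|\,,
\]
where $\lambda=\sqrt2$ in case (i) and $\lambda=0$ in the other two cases.

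In particular, $u\mapsto F_m(u,\bx_{-m})$ is $\sigma$-Lipschitz with $\sigma=O(M^{-1/2})$, and $\sigma\le\frac12$ for large $M$. Its fixed point $f_m=f_m(\bx_{-m})$ satisfies $|f_m|\le5$ and $|F_m(\bx)-f_m|\le\frac12|x_m-f_m|$. Hence
\[
\tfrac12|x_m-f_m|\le|x_m-F_m(\bx)|\le2|x_m-f_m|\,,
\]
which gives \eqref{eq:compare}.

It remains to check \ref{A1}--\ref{A3}. Let $u=f_m(\bx_{-m})$ and $u'=f_m(\bx'_{-m})$. By the formula for $z$ in \eqref{eq:coords},
\[
(1-\sigma)|u-u'|\le|F_m(u,\bx_{-m})-F_m(u,\bx'_{-m})|\le K'\|\Delta\bx\|+\lambda\Big(|\Delta z|+\frac{\sqrt2\,|\Delta x_m|}{M'}\Big)\,.
\]
Since $|\Delta x_m|\le\sqrt M\|\Delta\bx\|$, for large $M$ we get
\[
|u-u'|\le K\|\Delta\bx\|+|a(\bx)-a(\bx')|\,,\qquad a(\bx):=\tfrac54\lambda\,z(\bx)\,.
\]
The map $a$ is linear with values in $\C\simeq\R^2$. It is $2$-Lipschitz for large $M$ in case (i), and it vanishes in the other cases. By linearity, the same inequality holds for $\bar x_m(\bx_{-m})=\frac15f_m(5\bx_{-m})$. This proves \ref{A2} and the continuity of the costs. Assumptions \ref{A1} and \ref{A3} follow directly from \eqref{eq:game}.
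\end{proof}

\end{document}
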